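# The Exact Price of Heredity by Reparametrization for High-Dimensional Interactions with an Exposure Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to make interactions respect their main effects is to write each interaction as a multiplier times the product of its parents, and to put lasso penalties on the factors. The `sail` method does this for non-linear interactions with an exposure. It is intended for high-dimensional data, but its theory keeps the number of predictors fixed. We ask how much accuracy the reparametrization costs when $p\gg n$ and strong heredity is true, and we give matching upper and lower bounds on every well-conditioned design. Let $r=s(m+\log p)/n$ be the minimax rate for $s$ active predictors with $m$ basis functions each. Even when an oracle chooses both tuning parameters, the worst-case squared prediction error of `sail` has exact order $r^{3/5}$. With the mixing parameter held fixed, as in practice, it has exact order $(sr)^{1/4}$. Both rates are special cases of formulas covering every strength of the main effects. No symmetric convex penalty on the same parameters does better than $r^{3/4}$ in combined prediction and estimation error, and a relative-entropy penalty attains this exponent. Capping the penalty on the multipliers restores the rate $r$.

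## 1 Introduction

Gene-environment studies often search for interactions between one exposure and far more measurements than there are subjects. Analysts usually require that a selected interaction come with both of its main effects. Bhatnagar et al. [2] enforce this strong heredity principle in their method `sail` through the reparametrization of Choi, Li and Zhu [7].

One would expect a true constraint to do no harm. However, the reparametrization also changes what is penalized. An interaction is charged according to its size relative to its parents, and one parent, the exposure effect, is shared by all $p$ interactions. In this paper we determine exactly what this does to the accuracy of the fit.

### 1.1 A sparse additive interaction model

Let $X_E\in\mathbb R^n$ be the exposure, and let $\Psi_j\in\mathbb R^{n\times m}$ be the basis expansion of predictor $j$. The model is

$$Y=\beta^*X_E+\sum_{j=1}^p\Psi_j\theta_j^*+\sum_{j=1}^p(X_E\circ\Psi_j)\tau_j^*+\varepsilon=Zv^*+\varepsilon,$$

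where $v=(\beta,\theta,\tau)$ and $Z$ is the full design. An unpenalized intercept amounts to centering the columns of $Z$. We write $\|\cdot\|$ for the Euclidean norm, $\langle y,y'\rangle_n=y^\top y'/n$, $\|y\|_n^2=\langle y,y\rangle_n$, and $\|\theta\|_1=\sum_j\|\theta_j\|$ for a sum of block norms.

The `sail` parameters are $\Phi=(\beta,\theta,\gamma)$ with $\gamma\in\mathbb R^p$. They determine $v(\Phi)$ through $\tau_j=\gamma_j\beta\theta_j$. With unit penalty factors, the estimator minimizes

$$Q(\Phi)=\tfrac12\|Y-Zv(\Phi)\|_n^2+\lambda_1(|\beta|+\|\theta\|_1)+\lambda_2\|\gamma\|_1, \tag{1}$$

where $\lambda_1=\lambda(1-\alpha)$, $\lambda_2=\lambda\alpha$, $\lambda>0$ and $0<\alpha<1$. For a fit $\hat v=v(\hat\Phi)$, the prediction and estimation errors are

$$\ell=\|Z(\hat v-v^*)\|_n,\qquad d=\|\hat v-v^*\|.$$

### 1.2 The strength of heredity

Fix $s\ge2$. For $b,h\in[0,1]$, let $\mathcal H(b,h)$ consist of the vectors $v(\Phi)$ with at most $s$ non-zero blocks $\theta_j$ and

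$$b\le|\beta|\le1,\qquad\|\theta\|\le1,\qquad\|\tau\|\le1,\qquad\|\theta_j\|\ge h\|\tau_j\|\ \text{ for all }j.$$

Every member satisfies the `sail` model exactly. The class $\mathcal H(0,0)$ requires only sparsity and bounded signal. Larger $b$ and $h$ require more prominent parents. Put

$$\delta=\sqrt{(m+\log p)/n},\qquad r=s\delta^2.$$

Table 1 lists three cases of our results.

**Table 1:** Exact order of the worst-case $\ell^2$ over $\mathcal H(b,h)$.

| Method | $b=h=0$ | $b\asymp1,\ h=0$ | $b\asymp h\asymp1$ |
|---|---|---|---|
| `sail`, fixed $\alpha$, best $\lambda$ | $(sr)^{1/4}$ | $(sr)^{1/3}$ | $(sr)^{1/2}$ |
| `sail`, best $\alpha$ and $\lambda$ | $r^{3/5}$ | $r^{3/4}$ | $r$ |
| Capped multipliers (minimax) | $r$ | $r$ | $r$ |

### 1.3 Toy example

The following heuristic explains the exponent $3/5$. Take $m=1$, a nearly orthogonal design and two active predictors, and aim for $\ell\lesssim t$.

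1. The first predictor has a large main effect. It is shrunk by $\lambda_1$, so we need $\lambda_1\lesssim t$.
2. The second has an interaction of size one and small parents. Its penalty $\lambda_2/|\beta\theta_2|$ pushes both parents *away* from zero, to size $\lambda_2^{1/4}$. So we need $\lambda_2\lesssim t^4$.
3. A spurious interaction of size $\delta$ gains about $\delta^2$ in fit. Once $|\beta|\asymp1$, it costs about $\min_{x>0}(\lambda_1x+\lambda_2\delta/x)=2\sqrt{\lambda_1\lambda_2\delta}$. Inflating $\beta$ is paid for once, while about $\delta^{-2}$ spurious interactions benefit. So we need $\lambda_1\lambda_2\gtrsim\delta^3$, however small $\beta^*$ is.

Together these requirements give $t^5\gtrsim\delta^3$.

### 1.4 Related work

The closest results are oracle properties for suitable local minimizers with adaptive weights. These assume $p=o(n^{1/10})$ in [7] and fixed $p$ in [2]. We know of no previous upper or lower risk bound for (1) when $p>n$.

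Much more is known about penalties that are convex in the original coefficients, such as those in [3, 13]. Zhao and Leng [21] and She, Wang and Jiang [14] prove lasso-type rates for them, and Ye and Yang [16] derive minimax rates under heredity. The group lasso attains $r$ without using heredity [11]. These analyses do not cover (1), whose induced penalty on $v$ is unbounded on bounded sets.

We use several existing ideas. Penalizing the factors of a product is known to induce fractional-power penalties [9, 10, 22]. Our lower bounds follow the minimal-penalty viewpoint of Birgé and Massart [4] and Bellec's pairing of a noise barrier with a large-signal bias [1], developed there for seminorms. Other limits on penalized regression concern separable penalties on specially constructed designs [20] and convex objectives [6]. The capped penalty is studied in [19], and global minimizers of concave penalties in [18].

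We make three contributions. We find the exact worst-case rate of (1) for every $(b,h)$, with $\alpha$ either free or fixed. We find the best exponent attainable by a symmetric convex penalty on $\Phi$. Finally, we give a minimax repair. Section 2 describes the solutions covered, Section 3 states the results and Section 4 discusses their limits. Appendix A contains the proofs.

## 2 Computation

The algorithm in [2] cycles through $\gamma$, the $\theta_j$ and $\beta$, using warm starts as $\lambda$ decreases. Call $\hat\Phi$ *stationary* if no single such update lowers $Q$. Call it *regular* if, in addition, $Q(\hat\Phi)\le Q(0)$ and at most $n$ blocks $\hat\theta_j$ are non-zero.

A descent path started from zero always has $Q(\hat\Phi)\le Q(0)$, because lowering $\lambda$ lowers the objective at the current point. The following lemma shows that the size condition is mild.

**Lemma 1.** *Every global minimizer of (1) has the same fitted values as a regular global minimizer. A stationary point has at most $n$ non-zero blocks $\hat\theta_j$ whenever its group lasso subproblem in $\theta$ has a unique solution.*

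Let $G=Z^\top(Y-Z\hat v)/n$, with blocks $G^\beta,G_j^\theta,G_j^\tau$. Rescaling $\hat\gamma_j$ or $\hat\theta_j$ at a stationary point gives

$$\langle G_j^\tau,\hat\tau_j\rangle=\lambda_2|\hat\gamma_j|,\qquad
\langle G_j^\theta,\hat\theta_j\rangle+\langle G_j^\tau,\hat\tau_j\rangle=\lambda_1\|\hat\theta_j\|. \tag{2}$$

If $\hat\theta_j=0$, then $\hat\gamma_j=0$ and $\|G_j^\theta\|\le\lambda_1$.

## 3 Theory

We assume conditions (C1)–(C3) of Section A.1: Gaussian errors, $p\ge n^{1+\eta}$ with $r$ small, and bounded sparse eigenvalues. The positive constants $c,C,K$ depend only on the constants in those conditions. In particular, they do not depend on $n,p,m,s,b$ or $h$.

"With high probability" refers to one event of probability at least $1-Cp^{-c}$. This event depends on neither $v^*$ nor the tuning parameters.

**Theorem 1 (Best tuning).** *Let $t>0$ solve $t^3(b\vee t)(h\vee t)=r^{3/2}$. Equivalently, reading division by zero as $\infty$,*

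$$t^2=\min\left\{r^{3/5},\ \frac{r^{3/4}}{(b\vee h)^{1/2}},\ \frac r{(bh)^{2/3}}\right\}.$$

*(a) Take $\lambda_1=Kt/\sqrt s$ and $\lambda_2=t^2(b\vee t)(h\vee t)/s$. With high probability, for every $v^*\in\mathcal H(b,h)$, every global minimizer of (1) has $\ell^2+d^2\le Ct^2$.*

*(b) There is a single $v^*\in\mathcal H(b,h)$ such that, with high probability, simultaneously for all $(\lambda,\alpha)$, every global minimizer has $\ell\ge ct-\sqrt r$.*

The subtracted term does not affect the worst-case rate. Under our conditions, every estimator has worst-case squared prediction error at least of order $s\{m+\log(p/s)\}/n\asymp r$, already for main effects of norm $O(\sqrt r)$. This is the group-sparse Fano bound [11, Section 6].

Thus $t^2$ is the exact rate, and `sail` can be tuned to be minimax **if and only if $bh$ is bounded away from zero**. Since (b) is simultaneous, it covers cross-validation and even tuning with knowledge of $v^*$.

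The implementation in [2] fixes $\alpha$. In that case the lower bound also covers non-global solutions.

**Theorem 2 (Fixed mixing parameter).** *Fix $\alpha\in(0,1)$, allow the constants to depend on it, and suppose $s\delta\le c$. Let $t>0$ solve $t^2(b\vee t)(h\vee t)=s\delta$, that is,*

$$t^2=\min\left\{(s\delta)^{1/2},\ \Big(\frac{s\delta}{b\vee h}\Big)^{2/3},\ \frac{s\delta}{bh}\right\}.$$

*(a) Take $\lambda_1=K\delta$. With high probability, for every $v^*\in\mathcal H(b,h)$, every global minimizer has $\ell^2+d^2\le Ct^2$.*

*(b) There is a single $v^*\in\mathcal H(b,h)$ such that, with high probability, every regular point at every $\lambda$ has $\ell^2\ge ct^2$.*

A fixed $\alpha$ therefore loses at least a square root, even when every interaction is smaller than its parents. For such signals, Theorem 1 shows that $\alpha\asymp\delta$ removes the loss.

Is the lasso penalty to blame? Call a penalty $P(\Phi)\in[0,\infty]$ *symmetric* if $P(0)=0$ and it depends only on $|\beta|$ and the unordered pairs $(\|\theta_j\|,|\gamma_j|)$. It need not be separable. It may depend on $s$ and $Z$, but not on $Y$. Write $Q_P=\frac12\|Y-Zv(\Phi)\|_n^2+P(\Phi)$.

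**Theorem 3 (The best convex exponent is $3/4$).**

*(a) For every symmetric convex $P$, there is a $v^*\in\mathcal H(0,0)$ such that, with probability at least $1/4$, every minimizer of $Q_P$ has $\ell^2+d^2\ge cr^{3/4}$.*

*(b) Put $L=\log(1/r)$, $t=(KLr^{3/2})^{1/4}$ and $z=t^2\|\gamma\|_1/(2s)$. The penalty*

$$P(\Phi)=\frac t{\sqrt s}\|\theta\|_1+\frac tL(|\beta|+t)\log\frac{|\beta|+t}{t(1-z)}, \tag{3}$$

*set to $\infty$ when $z\ge1$, is symmetric and convex. With high probability, for every $v^*\in\mathcal H(0,0)$, every minimizer of $Q_P$ has $\ell^2+d^2\le Cr^{3/4}\sqrt L$.*

Under (3), the price of the multipliers rises with $|\beta|$. This removes the shared discount in step 3 of the toy example. To reach the minimax rate, a symmetric penalty must give up convexity, and one simple change suffices.

**Theorem 4 (A minimax repair).** *Let*

$$P(\Phi)=K\delta(|\beta|+\|\theta\|_1)+K\delta^2\sum_j\min(|\gamma_j|,1).$$

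*With high probability, for every $v^*\in\mathcal H(0,0)$, every $\hat\Phi$ with $Q_P(\hat\Phi)\le\inf Q_P+r$ has $\ell^2+d^2\le Cr$.*

This penalty does not involve $s$, $b$ or $h$, and the fit still obeys strong heredity.

## 4 Discussion

The multiplicative reparametrization with lasso penalties has a polynomial cost in accuracy, even under a correct model and a well-conditioned design. Large multipliers are needed to fit real interactions with small parents, but they also let spurious interactions enter at little cost in the main-effect penalty. The results suggest tuning $\alpha$ on a logarithmic scale and capping the multiplier penalty.

Several limitations remain. The lower bounds are worst-case statements and do not cover data-dependent penalty factors, so they are compatible with the oracle property in [2]. Apart from Theorem 2(b), the results concern global or nearly global minimizers, and we do not claim that coordinate descent finds them. Theorem 3 leaves a factor $\sqrt{\log(1/r)}$ open. We have not treated the weak heredity parametrization.

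## A Proofs

### A.1 Regularity conditions

Fix $\eta>0$, $\kappa\ge1$ and $0<\nu\le1$.

**(C1)** $Z$ is deterministic and $\varepsilon\sim N(0,I_n)$.

**(C2)** $p\ge n^{1+\eta}$ and $r\le r_0$, for a sufficiently small $r_0(\eta,\kappa,\nu)>0$.

**(C3)** Put $k=\lfloor\nu/\delta^2\rfloor$. Every vector $u$ supported on the exposure and on the main and interaction blocks of at most $k$ predictors satisfies $\kappa^{-1}\|u\|\le\|Zu\|_n\le\kappa\|u\|$.

Condition (C3) is a sparse Riesz condition [17], and it allows correlated predictors. For an example, take independent predictors, a fixed bounded, centered, orthonormal basis, and an independent exposure uniform on $\{-1,1\}$. The rows of $Z$ are then isotropic and sub-Gaussian, so (C3) holds for small $\nu$ with probability tending to one [12].

By (C2), $n$ is large, $2s\le k\le n$ and $k\asymp\delta^{-2}$.

### A.2 Lemma 1 proof

Fix $\hat\beta$ and $\hat\gamma$ at a stationary point. The problem in $\theta$ is convex with a block-separable penalty, so $\hat\theta$ solves it.

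If more than $n$ blocks are non-zero, their fitted vectors satisfy a non-trivial relation

$$\sum_ja_j\{\Psi_j\hat\theta_j+(X_E\circ\Psi_j)\hat\tau_j\}=0.$$

Replacing $\hat\theta_j$ by $(1+xa_j)\hat\theta_j$ preserves the fit. While all factors are non-negative, the penalty is affine in $x$. It is minimal at $x=0$, and hence constant. We can therefore move $x$ until one block vanishes, and repeat. This proves both assertions. □

### A.3 Preliminary bounds

**Lemma 2.** *The following event $\mathcal E$ has probability at least $1-Cp^{-c}$.*

1. *$\|\varepsilon\|_n\le2$, and each block of $Z^\top\varepsilon/n$ has norm at most $C\delta$.*
2. *At least $2n$ of its main-effect blocks, and at least $2n$ of its interaction blocks, have norm at least $c\delta$.*

*Proof.* We use Gaussian concentration and Sudakov's inequality [8, 15]. The norm of a block of $Z^\top\varepsilon/\sqrt n$ is $\kappa$-Lipschitz in $\varepsilon$ and has mean at most $\kappa\sqrt m$. Concentration and a union bound give item 1, since $\log p\le n$.

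For item 2, form $4n$ disjoint groups of $\lfloor p/(4n)\rfloor$ predictors. Let $T$ be the maximum of $\|\Psi_j^\top\varepsilon\|/\sqrt n$ over one group. Each coordinate has standard deviation at least $1/\kappa$, so $\mathbb ET\ge c\sqrt m$. The first coordinates of distinct blocks are at $L^2$-distance at least $\sqrt2/\kappa$. Sudakov's inequality and (C2) thus give $\mathbb ET\ge c\sqrt{\log p}$.

By concentration, $T\ge c\sqrt{m+\log p}$ except with probability $p^{-c}$. By Markov's inequality, at least half of the groups succeed, except with probability $2p^{-c}$. The argument for interaction blocks is identical. □

From now on we work on $\mathcal E$. Let $S$ be the set of truly active predictors, and put $\Delta=\hat v-v^*$. For a vector $u$ indexed like $v$, write $u_j=(u_j^\theta,u_j^\tau)$. Let $u_{[J]}$ retain the exposure coordinate and the pairs $u_j$ with $j\in J$.

For $|J|\le k$, condition (C3) gives

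$$\|(G-Z^\top\varepsilon/n)_{[J]}\|\le\kappa\ell. \tag{4}$$

We also have

$$\|G_{[S]}\|\le C(\ell+\sqrt r),\qquad
\langle G,\Delta\rangle=\langle\varepsilon,Z\Delta\rangle_n-\ell^2\le2\ell,\qquad \|Y\|_n\le C. \tag{5}$$

Next we use the sorting argument of [5]. Order $j\notin S$ by decreasing $\|\Delta_j\|$, cut into groups of size $\lfloor k/2\rfloor$, and merge the first group with $\Delta_{[S]}$. The Euclidean norms of the remaining groups sum to at most $Ck^{-1/2}\sum_{j\notin S}\|\Delta_j\|$. Applying (C3) to each group yields

$$d\le C(\ell+N),\qquad N=\delta\big(\|\hat\theta_{S^c}\|_1+\|\hat\tau_{S^c}\|_1\big). \tag{6}$$

Finally, $\|\tau_j\|=(\|\tau_j\|^2|\beta|\,\|\theta_j\|\,|\gamma_j|)^{1/3}$. Hölder's inequality therefore gives, for every $\Phi$,

$$\|\tau_{S^c}\|_1^3\le\|\tau_{S^c}\|^2\,|\beta|\,\|\theta_{S^c}\|_1\|\gamma\|_1. \tag{7}$$

### A.4 A common upper bound

**Lemma 3.** *Let $K$ be a sufficiently large constant. Consider*

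$$P=\rho(|\beta|)+\lambda_1\|\theta\|_1+W(\beta,\gamma),$$

*where $\rho$ is non-decreasing, $W\ge0$ and $\rho(0)=W(0,0)=0$. Put $V=\lambda_1\|\theta_{S^c}\|_1+W$. Suppose that, for some $M\le1$:*

*(i) $K\delta\le\lambda_1\le M/\sqrt s$, and $\rho$ is $M$-Lipschitz on $[0,2]$;*

*(ii) some $\tilde\Phi$ with no predictors outside $S$ has $\|v(\tilde\Phi)-v^*\|\le M$ and $W(\tilde\beta,\tilde\gamma)\le M^2$;*

*(iii) every $\Phi$ with finite penalty satisfies*

$$\delta\|\tau_{S^c}\|_1\le K^{-1/3}\big\{\|\tau_{S^c}\|\sqrt V+(1+|\beta|)V\big\}.$$

*Then $Q_P(\hat\Phi)\le\inf Q_P+M^2$ implies $\ell^2+d^2\le CM^2$.*

*Proof.* The constants $C$ in this proof do not depend on $K$. Evaluate $V$ at $\hat\Phi$. Comparison with $\Phi=0$ gives $V\le C$. Since $|\hat\beta|\le1+d$, conditions (i) and (iii) imply

$$N\le CK^{-1/3}(d\sqrt V+V).$$

For large $K$, (6) now gives $d\le C(\ell+V)$. Hence

$$d^2\le C(\ell^2+V),\qquad N\le CK^{-1/3}(\ell^2+V). \tag{8}$$

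Now compare $\hat\Phi$ with $\tilde\Phi$, and write $\tilde v=v(\tilde\Phi)$. By (i), the penalties $\rho(|\beta|)+\lambda_1\|\theta_S\|_1$ at $\tilde\Phi$ exceed those at $\hat\Phi$ by at most $2M(d+M)$. By Lemma 2,

$$\langle\varepsilon,Z(\hat v-\tilde v)\rangle_n\le C\sqrt r(d+M)+CN.$$

Also $\sqrt r\le M$ and $\|Z(\tilde v-v^*)\|_n\le\kappa M$. Therefore

$$\tfrac12\ell^2+V\le CM^2+CMd+CN.$$

For large $K$, (8) gives $\ell^2+V\le CM^2$, and then $d^2\le CM^2$. □

Fix this $K$. By (7) and $x^{2/3}y^{1/3}\le x+y$, a sufficient condition for (iii) is

$$K\delta^3|\beta|\,\|\theta_{S^c}\|_1\|\gamma\|_1\le(1+|\beta|)V^2. \tag{9}$$

For (ii), we inflate the true parents. Given $t>0$, increase $|\beta^*|$ by $t$, lengthen each non-zero $\theta_j^*$ by $t\|\tau_j^*\|$, and keep $\tau^*$. Set $\tilde\gamma_j=0$ outside $S$. The resulting $\tilde\Phi$ satisfies

$$\|\tilde v-v^*\|\le2t,\qquad
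\|\tilde\gamma\|_1\le\frac s{|\tilde\beta|(h+t)}\le\frac sD,\qquad D:=(b\vee t)(h\vee t). \tag{10}$$

### A.5 Three lemmas for the lower bounds

The first lemma says that accurate prediction requires large penalties.

**Lemma 4.** *If a regular point has $\ell\le c$, then $\lambda_1\ge c\delta$. If it is also a global minimizer, then*

$$\lambda_1\lambda_2\ge c\delta^3\Big(|\hat\beta|+\frac1{1+\lambda_1}\Big).$$

*Proof.* At most $n$ predictors are selected. By Lemma 2, there is a set $J$ of $k$ unselected predictors whose main-effect noise blocks have norm at least $c\delta$. Stationarity and (4) give

$$\sqrt k\lambda_1\ge\|G_J^\theta\|\ge c\sqrt k\delta-\kappa\ell.$$

This proves the first claim.

For the second, choose $J$ using the interaction blocks instead. Then $\|G_J^\tau\|\ge c_0>0$ and $\|G_{[J]}\|\le C$. Put $u=G_J^\tau/\|G_J^\tau\|$. For a small constant $a\in(0,1)$, put $x=a^2/(\lambda_1\sqrt k)\le Ca^2$, and modify $\hat\Phi$ as follows.

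- Move $\hat\beta$ away from zero to $\beta'$, where $|\beta'|=|\hat\beta|+a^2/(1+\lambda_1)$.
- Multiply the existing multipliers by $\hat\beta/\beta'$. This preserves their interactions and does not raise their penalty.
- For $j\in J$, set $\theta_j=xu_j$ and $\gamma_j=a/(x\beta')$, so that $\tau_J=au$.

By (C3), the squared-error term changes by at most $-c_0a+Ca^2$. The main-effect penalty rises by at most $2a^2$. The new multipliers cost $\lambda_2ka/(x|\beta'|)$. Global minimality gives

$$0\le-c_0a+Ca^2+\frac{\lambda_1\lambda_2k^{3/2}}{a|\beta'|}.$$

Fix $a\le c_0/(2C)$ and use $k\asymp\delta^{-2}$. □

The second lemma converts prediction error into estimation error, even when the penalties are too small for Lemma 3.

**Lemma 5.** *Suppose a regular point satisfies $\lambda_1\ge a\delta$ and $\lambda_1\lambda_2\ge a\delta^3|\hat\beta|$ for some $a>0$. If $\ell+\sqrt r\le c$, then $d\le C\ell$. Here the constants may depend on $a$.*

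*Proof.* Put $U=\lambda_1\|\hat\theta_{S^c}\|_1$. Since $\lambda_2\|\hat\gamma\|_1\le Q(0)\le C$, inequality (7) gives

$$N\le CU+Cd^{2/3}U^{1/3}.$$

By (6) and Young's inequality, $d\le C(\ell+U)$. Summing (2) over $j\notin S$ and using (5),

$$U=\langle G,\Delta\rangle-\langle G_{[S]},\Delta_{[S]}\rangle\le2\ell+C(\ell+\sqrt r)d.$$

Substitute this bound and absorb the last term. □

The third lemma says that accuracy also requires small penalties. For $0<t\le1$, define $v^{(t)}\in\mathcal H(b,h)$ as follows. Choose disjoint sets $S_1,S_2$ of size $\lfloor s/2\rfloor$ and a unit vector $w\in\mathbb R^m$. Set $\beta^*=b\vee t$ and

$$(\theta_j^*,\tau_j^*)=
\begin{cases}
(w/\sqrt s,\ 0),&j\in S_1,\\
\big(tw/\sqrt s,\ tw/\{(h\vee t)\sqrt s\}\big),&j\in S_2,\\
(0,0),&\text{otherwise.}
\end{cases}$$

**Lemma 6.** *Let $v^*=v^{(t)}$. If a stationary point has $e:=\ell+d+\sqrt r\le ct$, then*

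$$\lambda_1\le Ce/\sqrt s,\qquad\lambda_2\le CetD/s.$$

*Proof.* By (5) and averaging, each of $S_1,S_2$ contains an index $j$ with $\|\Delta_j\|+\|G_j\|\le Ce/\sqrt s$. For small $c$, this is at most $t/(2\sqrt s)$.

At the index in $S_1$, we have $\|\hat\theta_j\|\ge1/(2\sqrt s)\ge\|\hat\tau_j\|$. Hence (2) gives $\lambda_1\le2\|G_j\|\le Ce/\sqrt s$.

At the index in $S_2$,

$$\|\hat\theta_j\|\le\frac{2t}{\sqrt s},\qquad
\|\hat\tau_j\|\ge\frac t{2(h\vee t)\sqrt s},\qquad|\hat\beta|\le2(b\vee t).$$

Thus $|\hat\gamma_j|\ge1/(8D)$. Subtracting the identities in (2) gives

$$\frac{\lambda_2}{8D}\le\lambda_1\|\hat\theta_j\|-\langle G_j^\theta,\hat\theta_j\rangle\le\frac{Cet}s.\qquad\square$$

### A.6 Theorem 1 proof

Here $t^3D=s^{3/2}\delta^3$ and $\sqrt r\le t\le r^{3/10}$.

(a) Apply Lemma 3 with $\rho(x)=\lambda_1x$, $W=\lambda_2\|\gamma\|_1$ and $M=Ct$. Condition (i) is immediate. Condition (ii) follows from (10) and $s\lambda_2/D=t^2$. Since $\lambda_1\lambda_2=K\delta^3$, (9) holds.

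(b) Take $v^*=v^{(t)}$. Suppose some global minimizer has $\ell+\sqrt r\le c_1t$. By Lemma 1, we may take it to be regular. Lemmas 4 and 5 give $d\le C\ell$. For small $c_1$, Lemma 6 then gives $\lambda_1\le1$ and

$$\lambda_1\lambda_2\le Cc_1^2t^3D/s^{3/2}=Cc_1^2\delta^3.$$

This contradicts Lemma 4 when $c_1$ is a sufficiently small constant. □

### A.7 Theorem 2 proof

Now $\lambda_1\asymp\lambda_2$ and $t^2D=s\delta$. In particular, $r\le\delta t^2$.

(a) Apply Lemma 3 as above. We have $s\lambda_2/D\le Ct^2$, and $\lambda_1\lambda_2\ge K\delta^3$ because $\delta$ is small.

(b) Take $v^*=v^{(t)}$, and suppose a regular point has $\ell+\sqrt r\le c_1t$. The first part of Lemma 4 gives $\lambda_1,\lambda_2\ge c\delta$. Since $\lambda_1|\hat\beta|\le Q(0)\le C$, we have $\delta|\hat\beta|\le C$. Hence $\lambda_1\lambda_2\ge c\delta^3|\hat\beta|$.

Lemmas 5 and 6 now give $\lambda_2\le Cc_1t^2D/s=Cc_1\delta$, a contradiction for small $c_1$. Therefore $\ell\ge(c_1-\sqrt\delta)t\ge c_1t/2$. □

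### A.8 Theorem 3 proof

**Part (a).** By symmetry and convexity, shortening any block of $\Phi$ cannot increase $P$. Neither can averaging over permutations of the predictors.

*Step 1: an accurate fit has a small penalty.* Suppose a minimizer has $e=\ell+d+\sqrt r\le1$. Compare it with $(1-x)\hat\Phi$, whose penalty is at most $(1-x)P(\hat\Phi)$ and whose interactions are $(1-x)^3\hat\tau$. Letting $x\downarrow0$ gives

$$P(\hat\Phi)\le3\langle G,\hat v\rangle-2G^\beta\hat\beta-2\langle G^\theta,\hat\theta\rangle.$$

By (5), $\langle G,\hat v\rangle=\langle G,\Delta\rangle+\langle G_{[S]},v^*\rangle\le Ce$. The exposure and the main effects in $S$ contribute at most $Ce$ to the other two terms.

For $j\notin S$, change the signs of both $\hat\theta_j$ and $\hat\gamma_j$. This preserves $\hat\tau_j$ and $P$, so minimality implies

$$\langle G_j^\theta,\hat\theta_j\rangle\ge-\|\Psi_j\hat\theta_j\|_n^2\ge-\kappa^2\|\hat\theta_j\|^2.$$

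These terms sum to at least $-\kappa^2d^2$. Hence $P(\hat\Phi)\le Ce$.

*Step 2: three signals.* Put $\omega=c_1r^{3/8}$, with $c_1$ chosen below. For small $r_0$, we have $\sqrt r\le\omega\le1/4$. With $w$ a unit vector, consider these members of $\mathcal H(0,0)$, all of whose unlisted blocks are zero:

- A: $\beta^*=1$, and $\theta_j^*=w/\sqrt s$ for $j\le s$.
- B: $\beta^*=\omega$, and $\theta_j^*=\omega w/\sqrt s$, $\tau_j^*=w/\sqrt s$ for $j\le s$.
- C: $\beta^*=1/6$.

Suppose that, for one noise vector in $\mathcal E$, each signal has a minimizer with $\ell+d\le\omega$. By Step 1, these minimizers have penalty at most $C\omega$.

The fit for A has $|\hat\beta|\ge1/2$ and $\sum_{j\le s}\|\hat\theta_j\|\ge\sqrt s/2$.

In the fit for B, at least half the indices $j\le s$ have $\|\Delta_j\|\le\sqrt2\omega/\sqrt s$. For these indices, $\|\hat\theta_j\|\le3\omega/\sqrt s$ and $\|\hat\tau_j\|\ge1/(2\sqrt s)$. Since $|\hat\beta|\le2\omega$, we obtain $\sum_{j\le s}|\hat\gamma_j|\ge s/(24\omega^2)$.

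*Step 3: spreading the coefficients.* Form three points by retaining only $\hat\beta$ from A, only $(\hat\theta_j)_{j\le s}$ from A, and only $(\hat\gamma_j)_{j\le s}$ from B. In the last two, align the blocks and average over the permutations of $q\ge s$ indices. Then average the three points.

By symmetry and shortening, $P(\Phi)\le C\omega$ whenever $\theta$ and $\gamma$ are supported on a common set $J$ of size $q$ and

$$\beta=\frac16,\qquad\|\theta_j\|=\frac{\sqrt s}{6q},\qquad|\gamma_j|\le\frac s{72q\omega^2}\quad(j\in J). \tag{11}$$

*Step 4: fitting noise under signal C.* Let $a$ be a small constant and $\Lambda\ge1$ a large one. Take $q=\lceil\Lambda\omega/\delta^2\rceil$. For small $r_0$, we have $s\le q\le k$. By Lemma 2, choose $J$ so that its interaction noise blocks have norm at least $c\delta$.

Point each $\theta_j$ in (11) along its interaction noise block. Set $\gamma_j=36aq\delta/\sqrt s$, so that $\|\tau_j\|=a\delta$. The last constraint in (11) holds if $C\Lambda^2\omega^4\le r^{3/2}$, that is, if $C\Lambda^2c_1^4\le1$.

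Under signal C, this point satisfies

$$Q_P(\Phi)-\tfrac12\|\varepsilon\|_n^2
\le-caq\delta^2+C\sqrt r+C(a^2q\delta^2+s/q)+C\omega.$$

Since $s/q\le r/\omega\le\omega$, fixing $a$ small bounds the right side by $(C-c\Lambda)\omega$. These constants do not depend on $\Lambda$ or $c_1$. Choose $\Lambda$ so that the bound is below $-2\omega$, then choose $c_1$, and finally $r_0$.

However, the assumed minimizer under C satisfies

$$Q_P(\hat\Phi)-\tfrac12\|\varepsilon\|_n^2\ge-2\ell\ge-2\omega,$$

a contradiction. Thus, for each noise vector in $\mathcal E$, one of the three signals has no minimizer with $\ell+d\le\omega$. For some fixed signal, this occurs with probability at least $\mathbb P(\mathcal E)/3\ge1/4$.

**Part (b).** The function $(x,y)\mapsto x\log(x/y)$ is jointly convex. Hence $(x+t)\log[(x+t)/\{t(1-z)\}]$ is convex in $(x,z)$. It is also non-decreasing in each of $x\ge0$ and $z\in[0,1)$. Composing with norms shows that (3) is convex.

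Apply Lemma 3 with $M=2t$, $\lambda_1=t/\sqrt s$ and

$$\rho(x)=\frac tL(x+t)\log(1+x/t),\qquad W=\frac tL(|\beta|+t)\log\frac1{1-z}.$$

For small $r$, we have $t\ge K\sqrt r$ and $1+\log(1+2/t)\le L$. This gives (i).

The point in (10) has $|\tilde\beta|\ge t$ and $\tilde z\le t/(2|\tilde\beta|)\le1/2$. Therefore

$$W(\tilde\beta,\tilde\gamma)\le(t/L)(2|\tilde\beta|)(2\tilde z)\le2t^2,$$

which gives (ii).

Finally, $W\ge(t/L)|\beta|z$, so

$$V^2\ge4\lambda_1\|\theta_{S^c}\|_1W
\ge\frac{2t^4}{Ls^{3/2}}|\beta|\,\|\theta_{S^c}\|_1\|\gamma\|_1.$$

Since $t^4/(Ls^{3/2})=K\delta^3$, (9) holds. Hence $\ell^2+d^2\le Ct^2\le Cr^{3/4}\sqrt L$. □

### A.9 Theorem 4 proof

Apply Lemma 3 with $\lambda_1=K\delta$, $\rho(x)=K\delta x$, $W=K\delta^2\sum_j\min(|\gamma_j|,1)$ and $M=K\sqrt r$. Condition (i) is immediate. The true parameter, with $\gamma_j^*=0$ outside $S$, has $W\le Kr$, which gives (ii).

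For (iii), split $S^c$ according to the size of the multiplier. Indices with $|\gamma_j|\le1$ contribute at most $\delta|\beta|\,\|\theta_{S^c}\|_1\le|\beta|V/K$ to $\delta\|\tau_{S^c}\|_1$. There are at most $V/(K\delta^2)$ other indices. By Cauchy–Schwarz, they contribute at most $\|\tau_{S^c}\|\sqrt{V/K}$. Thus (iii) holds, and $\ell^2+d^2\le Cr$. □
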